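# Sorting and trapping a particle of unknown position and size in the Stokes limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** A body driven through a viscous fluid can steer a passive particle whose position is known. Sorting and trapping require more, since one motion must then work for every initial position and size. We study this problem for a smooth rigid body that translates along a prescribed path, with one force- and torque-free sphere in an unbounded Stokes fluid. The two-body hydrodynamics is treated exactly. Our results hold uniformly on compact sets of radii and positions, in a region that includes the exterior of a tube trailing from the body. We prove that closed paths of arbitrarily small diameter approximate every size-dependent flow that preserves a certain density, so that any body can sort by size. A sphere can do no more than this, and in particular cannot trap. In contrast, a body with anisotropic drag can approximate arbitrary compressible flows, and hence trap, at every positive particle radius. The same holds, at all but finitely many radii, for every non-spherical body that is convex or has connected analytic boundary. In these two classes the sphere is therefore the only body unable to trap. The proof of this characterisation relates the lift on a body near a plane wall to the gradient of its mean curvature.

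## 1. Introduction

Many uses of microscale flow involve particles that are never observed individually. A device that sorts cells, or an organism that gathers food, repeats one motion wherever the particles happen to be. It is natural to ask which such tasks can be performed through hydrodynamic interactions alone, without inertia, contact or feedback.

For particles at known positions, this question was brought into geometric control theory by Walker, Ishimoto, Gaffney & Moreau (2022). They found that a force on one sphere controls a pair of spheres, with the rank condition checked numerically, and proved that a fixed Stokeslet controls two tracers. Shum *et al.* (2025) and Zoppello, Shum & Morandotti (2024) treated one active and up to two passive particles, in a far-field model from which the passive radii are absent. With the much greater freedom of boundary control, Glass & Horsin (2016) displaced volumes of fluid, and Kolumbán (2022) guided a rigid body along a prescribed trajectory. For abstract systems, Lie brackets have been used to steer continua of parameter values (Li & Khaneja 2006) and of initial states (Agrachev & Sarychev 2022; Agrachev & Kazandjian 2026). We follow the general strategy of these last works. The difficulty is to determine the Lie algebra when the fields come from a Stokes problem with no explicit solution.

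There is also a physical obstruction. Tracers cannot be concentrated, because the flow is incompressible, and the Faxén correction for finite size is again solenoidal. Accumulation must therefore come from interaction with a boundary (Schindler *et al.* 2007). Using a wall-corrected model of particle motion, Liu, Das & Hilgenfeldt (2025) found size-dependent attractors in vortical flows of broken symmetry. For two spheres, however, even the exact interaction preserves a pair density (Batchelor & Green 1972; Batchelor 1982).

In this work, we will show that such a density is the only obstruction, and that it singles out the sphere among smooth convex bodies and among connected analytic ones. To our knowledge, neither statement has been obtained before. We consider a single passive sphere of unknown position and radius. The results apply equally to any number of particles whose mutual interactions are neglected, but we make no claim about interacting suspensions.

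We state the results in §2. In §3 we describe the exact interaction, and treat spherical bodies and those with anisotropic drag. In §4 we characterise the sphere by letting the passive particle grow into a wall. In §5 we find the fields that Lie brackets can approximate, and in §6 we convert these into controls.

## 2. Controllability

The fluid has unit viscosity, is at rest at infinity and satisfies $\Delta u=\nabla p$ and $\nabla\cdot u=0$, with no slip on both bodies. The *driver* $K$ is the closure of a non-empty bounded open set with $C^\infty$ boundary and connected exterior. It occupies $x(t)+K$, and its velocity $U=\dot x$ is the control.

The passive sphere has radius $a\ge0$ and centre $x+y$, with $a=0$ denoting a tracer. We write $r=|y|$. On the state space $P=\{(y,a):\operatorname{dist}(y,K)>a\}$, its velocity is $W(y,a)U$ for a $3\times3$ matrix $W$. Hence
$$
\dot y=-\sum_{i=1}^3U_i\,g_i(y,a),\qquad g_i=(I-W)e_i. \tag{2.1}
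$$
The radius is a parameter, and $\nabla$ and the bracket $[X,Y]=(X\cdot\nabla)Y-(Y\cdot\nabla)X$ act on position only. We denote the solution map of (2.1) by $\Phi_t(y,a)$.

Let $R$ be the translational resistance matrix of $K$ alone. We choose axes with $R=\operatorname{diag}(\lambda_1,\lambda_2,\lambda_3)$, where $\lambda_i>0$. If $R$ is isotropic, the sign of $e_1$ is fixed in §5.2.2. Let $F_t$ be the flow of $g_1$, which corresponds to towing the driver with velocity $-e_1$, and set
$$
D=\{(y,a)\in P: F_t(y,a)\cdot e_1\to\infty\text{ as }t\to\infty\},\qquad \rho=\lim_{t\to\infty}\det\nabla F_t. \tag{2.2}
$$
Thus $D$ consists of the states in which towing leaves the particle behind. We will see that $D$ is open in $P$ and that $\rho$ is smooth and positive on it. Moreover, for each $a_{\max}$ there is a constant $c$ such that $D$ contains all states with $a\le a_{\max}$ outside the tube
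$$
\{y_1\le c,\ |y_\perp|\le c\},\qquad y_\perp=(y_2,y_3). \tag{2.3}
$$

**Definition 1.** Let $Z(t,y,a)$ be a smooth velocity field with compact support in $[0,1]\times D$, and let $\Psi_t(y,a)$ be its flow. We say that $Z$ *can be tracked* if the following holds for every compact $\Gamma\subset D$, integer $N$ and $\delta>0$. There is a polygonal path with $x(0)=x(1)=0$ and $|x(t)|<\delta$ for which $\Phi_t$ is defined on $\Gamma$ and
$$
|\partial_y^\beta(\Phi_t-\Psi_t)|<\delta\quad\text{on }[0,1]\times\Gamma,\quad|\beta|\le N.
$$

The same path must serve every position and radius in $\Gamma$.

**Definition 2.** A radius $a$ is *conservative* if there is a smooth function $\varrho>0$, defined for all large $r$, with $\nabla\cdot(\varrho g_i)=0$ for $i=1,2,3$. The set of conservative radii is denoted by $\mathcal E$.

Incompressibility gives $0\in\mathcal E$. Our first result describes the rest of this set.

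**Theorem 1.**

(a) *If $K$ is a ball, then $\mathcal E=[0,\infty)$.*

(b) *If $R$ is not a multiple of the identity, then $\mathcal E=\{0\}$.*

(c) *If $K$ is not a ball, and is either convex or has connected real-analytic boundary, then $\mathcal E$ is finite.*

**Theorem 2.** *For any driver, a field $Z$ as in Definition 1 can be tracked if either*

(a) *$\nabla\cdot(\rho Z)=0$, or*

(b) *the support of $Z$ contains no point with $a\in\mathcal E$.*

*If $K$ is a ball, condition* (a) *is also necessary.*

**Corollary.** *Let $C$ be a closed ball in the half-space $y_1>c$, with $c$ as in (2.3), and let $\delta>0$.*

(a) *Sorting. For any driver and any finite set of distinct radii $a_j\le a_{\max}$, there is a closed path of diameter less than $\delta$ after which the sets $\Phi_1(C,a_j)$ are as far apart as desired.*

(b) *Trapping. Let $A\subset[0,a_{\max}]\setminus\mathcal E$ be compact, and let $y_*:A\to\operatorname{int}C$ be continuous. There is a closed path of diameter less than $\delta$ such that, for every $a\in A$, the map $\Phi_1(\cdot,a)$ is a contraction of $C$ into itself. Its fixed point lies within $\delta$ of $y_*(a)$.*

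(c) *If $K$ is a ball, no path gives $\Phi_1$ an attracting fixed point in $D$.*

For example, a non-spherical spheroid has anisotropic drag. By repeating one small loop, it can draw a particle from anywhere in $C$ to a location determined by the particle's size alone.

## 3. Finite size spheres

### 3.1. Geometry and hydrodynamics

We use the method of reflections in terms of orthogonal projections, as in Luke (1989). Let $\mathcal H$ be the Hilbert space of solenoidal fields $u\in L^6(\mathbb R^3)$ with $\nabla u\in L^2$, with $\langle u,v\rangle=\int\nabla u:\nabla v$. Let $\Pi$ be the orthogonal projection whose kernel consists of the fields vanishing on $K$, and let $\mathcal H_K$ be its range. Let $Q=Q_{y,a}$ be the orthogonal projection whose kernel consists of the fields that are rigid motions on the ball $B(y,a)$, with $Q_{y,0}=0$.

Two standard facts will be needed (Galdi 2011). First, each $k\in\mathcal H_K$ has the form $G*\mu$, where
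$$
G(y)=\frac1{8\pi}\Big(\frac Ir+\frac{yy^T}{r^3}\Big)
$$
and $\mu\in H^{-1}$ is supported in $K$ and depends boundedly on $k$. In particular, the element $u_U\in\mathcal H_K$ that equals $U$ on $K$ satisfies $u_U=GRU+O(r^{-2})$. Second, the restriction to $K$ of any $v\in\mathcal H$ has a solenoidal extension $v^\sharp$, supported in a prescribed neighbourhood of $K$, with
$$
\|\Pi v\|\le\|v^\sharp\|\le C_0\|v\|_{H^1(K)}. \tag{3.1}
$$

Choose this neighbourhood to miss the ball. For $k\in\mathcal H_K$ we then have
$$
\|k\|^2=\langle k,k^\sharp\rangle=\langle(I-Q)k,k^\sharp\rangle\le C_1\|(I-Q)k\|\,\|k\|.
$$
Hence $I-\Pi Q$ is invertible on $\mathcal H_K$, with a bound that depends only on $K$ and a lower bound for the gap.

The two-body flow is the field of least norm that equals $U$ on $K$ and is rigid on the ball. It is $(I-Q)k$ with $k=(I-\Pi Q)^{-1}u_U$, since this field meets both constraints and is orthogonal to $\ker\Pi\cap\ker Q$.

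For $a>0$, let $S_f$ be the flow of the passive sphere alone under a force $f$. Its traction is uniform, so $\langle S_f,v\rangle$ is the mean of $f\cdot v$ over the surface of the sphere. As $QS_f=0$ and $k$ is biharmonic off $K$,
$$
f\cdot WU=\langle S_f,k\rangle=f\cdot\Big(1+\frac{a^2}6\Delta\Big)k(y). \tag{3.2}
$$
The last expression also holds for $a=0$.

**Lemma 1.** *The matrix $W$ is real-analytic on $P$. For bounded $a$ and large $r$, it is a convergent sum of terms homogeneous in $y$ of degrees $-1,-2,\dots$, each polynomial in $a$. The series converges in a complex cone about the real $y$-space and may be differentiated term by term. Moreover,*
$$
WU=\Big(1+\frac{a^2}6\Delta\Big)u_U(y)+\frac{5a^3}{8\pi}\,\frac{y\cdot RU}{r^6}\,G(y)Ry+O(r^{-6}). \tag{3.3}
$$

*Proof.* The form $\mathfrak q(v,v')=\langle Q_{0,1}v,v'\rangle$ depends only on the restrictions of $v$ and $v'$ to the unit ball. It is bounded in their $H^1$ norms and vanishes if either is rigid. By scaling,
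$$
\langle Q_{y,a}k,k'\rangle=a\,\mathfrak q\big(k(y+a\,\cdot),k'(y+a\,\cdot)\big). \tag{3.4}
$$
Elements of $\mathcal H_K$ extend holomorphically, and boundedly in $k$, near compact sets disjoint from $K$. Thus $\Pi Q\Pi$ is analytic on $P$, and so is $W$ by (3.2).

Next put $y=w/\varepsilon$, with $w$ near the unit sphere. The identity
$$
G(y+a\zeta-x')=\varepsilon\, G(w+\varepsilon a\zeta-\varepsilon x')
$$
shows that (3.4) is holomorphic in $(w,\varepsilon,a)$ near $\varepsilon=0$. It is $O(\varepsilon^4)$, and its Taylor coefficients in $\varepsilon$ are polynomial in $a$. The Neumann series for $k$ now gives the stated expansion.

For pure strains $E$ and $E'$, the classical stresslet of a sphere gives $\mathfrak q(E\zeta,E'\zeta)=(20\pi/3)\,E:E'$. The strain of $Gf$ is $(f\cdot y)(I-3yy^T/r^2)/(8\pi r^3)$. Therefore
$$
\langle Qu_U,u_{U'}\rangle=\frac{5a^3}{8\pi}\,\frac{(y\cdot RU)(y\cdot RU')}{r^6}+O(r^{-5}).
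$$
The left-hand side is the scalar product of $U'$ with the total force of $\Pi Qu_U$. Substituting $k=u_U+\Pi Qu_U+O(r^{-8})$ in (3.2) gives (3.3). ∎

### 3.2. Conservative radii

Where $I-W$ is invertible, define a vector field $\theta$ by
$$
\theta\cdot g_i=-\nabla\cdot g_i=\nabla\cdot(We_i),\qquad i=1,2,3. \tag{3.5}
$$
The condition of Definition 2 is $\nabla\log\varrho=\theta$. The exterior of a ball is simply connected, so $a\in\mathcal E$ precisely when $\nabla\times\theta=0$ for large $r$. By Lemma 1, this is the simultaneous vanishing of a family of polynomials in $a$. Hence *$\mathcal E$ is either finite or all of $[0,\infty)$.*

#### 3.2.1. A spherical driver

For a ball centred at the origin, symmetry gives
$$
I-W=m_\parallel\hat y\hat y^T+m_\perp(I-\hat y\hat y^T),\qquad\hat y=y/r,
$$
with coefficients depending on $r$ and $a$. For radial $\varrho$,
$$
\nabla\cdot(\varrho g_i)=\hat y_i\Big[(\varrho m_\parallel)'+\frac{2\varrho(m_\parallel-m_\perp)}r\Big].
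$$
The three conditions thus reduce to one ordinary differential equation. Its solution has the form found by Batchelor (1982),
$$
\varrho=\frac1{m_\parallel}\exp\int_r^\infty\frac{2(m_\parallel-m_\perp)}{s\,m_\parallel}\,\mathrm ds. \tag{3.6}
$$
This proves Theorem 1(a). The same calculation applies to the force-driven relative motion of Walker *et al.* (2022), whose fields have the same form.

The density (3.6) is defined for $r>r_*$, where $r_*$ is the largest zero of $m_\parallel$, or the contact distance if there is none. No trajectory crosses $r=r_*$, so $D$ lies in this region, and every $\Phi_t$ preserves the measure $\varrho\,\mathrm dy$ there. Since $F_t$ also preserves it and $\varrho\to1$ at infinity, $\varrho$ coincides on $D$ with the density $\rho$ of (2.2).

#### 3.2.2. A driver with anisotropic drag

The first term of (3.3) is solenoidal. Write $s=\hat y\cdot R\hat y$ and $s_2=\hat y\cdot R^2\hat y$. Taking the divergence of the second term, and using $\partial_kG_{kl}=0$, we find
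$$
\theta=\frac{5a^3}{64\pi^2}\,\theta_0+O(r^{-7}),\qquad\theta_0=\frac{(\operatorname{tr}R-10s)Ry+R^2y}{r^7}.
$$
Use polar coordinates $(r,\varphi)$ in the plane of $e_i$ and $e_j$, with a prime denoting $\partial_\varphi$. In this plane,
$$
\theta_0\cdot\mathrm dy=r^{-6}\big[(\operatorname{tr}R-10s)s+s_2\big]\mathrm dr+\tfrac12r^{-5}\big[(\operatorname{tr}R-10s)s'+s_2'\big]\mathrm d\varphi.
$$
This form is closed only if $7(s\operatorname{tr}R+s_2)-45s^2$ is independent of $\varphi$. Both $s$ and $s_2$ are affine in $\sin^2\varphi$, so the coefficient of $\sin^4\varphi$ in this expression is $-45(\lambda_i-\lambda_j)^2$. A positive conservative radius therefore forces all the $\lambda_i$ to agree, which proves Theorem 1(b).

## 4. The wall limit

The preceding test cannot distinguish a sphere from a rounded cube, whose drag is also isotropic. However, if $\mathcal E$ is infinite then it contains every radius. We may then probe the driver with a passive sphere so large that it acts as a wall.

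### 4.1. Large passive spheres

Fix a unit vector $\nu$, and let $h>h_K=\max_{x\in K}x\cdot\nu$. Let $R^w(h)$ be the translational resistance matrix of $K$ in the presence of a no-slip wall at $x\cdot\nu=h$. For $e\perp\nu$, the entry $\nu\cdot R^we$ is, up to sign, the lift due to motion parallel to the wall.

**Lemma 2.** *If $\mathcal E=[0,\infty)$, then $\nu\cdot R^w(h)e$ is affine in $h$ for every $\nu$ and every $e\perp\nu$. In particular, it remains bounded as $h\downarrow h_K$.*

*Proof.* We first show that, as $a\to\infty$,
$$
6\pi a\,W(a\nu+z,a)\to R^w(z\cdot\nu)\quad\text{in }C^2_{\rm loc}(\{z\cdot\nu>h_K\}). \tag{4.1}
$$
By (3.2), $f\cdot WU=\langle\Pi S_f,(I-\Pi Q)^{-1}u_U\rangle$. The field $6\pi aS_f(x)$ is the flow of a unit sphere with velocity $f$, evaluated at $-\nu+(x-z)/a$. It therefore tends to $f$ on $K$, with all derivatives in $x$ and $z$. By (3.1), $6\pi a\,\Pi S_f\to u_f$ in $\mathcal H$, with all derivatives in $z$.

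The balls $B(a\nu+z,a)$ increase to the half-space $x\cdot\nu>z\cdot\nu$, and an $L^6$ field that is rigid on a half-space vanishes there. Thus $Q$ converges strongly to the orthogonal projection $Q_\infty$ whose kernel consists of the fields vanishing on that half-space. The inverses $(I-\Pi Q)^{-1}$ are uniformly bounded, so they also converge strongly. As in §3.1, the flow in the presence of the wall is $(I-Q_\infty)(I-\Pi Q_\infty)^{-1}u_U$. Taking the inner product of two such flows gives
$$
f\cdot R^wU=\langle u_f,(I-\Pi Q_\infty)^{-1}u_U\rangle.
$$
This proves (4.1) pointwise.

To control derivatives, take a smooth radial function $\chi$ with unit integral and zero second moment, supported in a ball whose radius is smaller than the gap. The mean-value formula for biharmonic functions gives $\chi*k=k$ on the passive sphere for each $k\in\mathcal H_K$. Writing $T_zk=(\chi*k)(\cdot+z)$, we have, locally in $z$,
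$$
\langle Q_{a\nu+z,a}k,k'\rangle=\langle Q_{a\nu,a}T_zk,T_zk'\rangle.
$$
The operators $T_z$ are smooth in $z$ in operator norm and do not depend on $a$. The left-hand side of (4.1) is therefore bounded in $C^3_{\rm loc}$, and (4.1) follows.

Now suppose that every radius is conservative. The field $\det(I-W)^2\,\nabla\times\theta$ is a polynomial in $W$ and its derivatives, and vanishes for large $r$. By analyticity it vanishes throughout the half-space $y\cdot\nu>a+h_K$. On the other hand, (3.5) and (4.1) give
$$
6\pi a\,\theta(a\nu+z,a)\to(R^w)'(z\cdot\nu)\,\nu\quad\text{in }C^1_{\rm loc}.
$$
Taking the curl yields $\nu\times(R^w)''\nu=0$, as required. ∎

### 4.2. Lift and mean curvature

Call a point of $\partial K$ *regular* if its Gaussian curvature is positive and it is the only point of $K$ on some supporting plane. Regular points form an open subset of $\partial K$, which includes any point of $K$ furthest from the origin.

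**Lemma 3.** *At a regular point, let $\kappa_1,\kappa_2$ be the principal curvatures, $t_1,t_2$ the principal directions and $t_3$ the inward normal. Place a wall parallel to the tangent plane at a distance $d$. As $d\to0$,*
$$
t_3\cdot R^wt_1=\frac{12\pi\,\partial_{t_1}(\kappa_1+\kappa_2)}{\sqrt{\kappa_1\kappa_2}\,(\kappa_1+\kappa_2)(3\kappa_1+2\kappa_2)}\log\frac1d+O\Big(\sqrt{\log(1/d)}\Big), \tag{4.2}
$$
*and similarly with the indices $1$ and $2$ exchanged.*

Logarithmic terms of this kind belong to the formal lubrication theory of Cox (1974) and Claeys & Brady (1989). We prove (4.2), with its error bound, in Appendix A.

Suppose that $\mathcal E$ is infinite. By Lemmas 2 and 3, the mean curvature $H$ has zero gradient at every regular point. If $\partial K$ is connected and analytic, then $H$ is constant. A compact connected embedded surface of constant mean curvature is a sphere (Alexandrov 1962), so $K$ is a ball.

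If instead $K$ is convex, its Gaussian curvature $\mathcal K$ is non-negative, and every point with $\mathcal K>0$ is regular. Let $\Sigma$ be a component of $\{\mathcal K>0\}$, so that $H$ is a positive constant on $\Sigma$. Suppose that $\Sigma\ne\partial K$. Choose a geodesic disc in $\Sigma$ that touches $\partial\Sigma$ at a point $x_0$, small enough that $H^2-\mathcal K>0$ on its closure. The standard identity for surfaces of constant mean curvature gives
$$
\Delta_{\partial K}\log(H^2-\mathcal K)=4\mathcal K>0
$$
in the disc. The function $\log(H^2-\mathcal K)$ is strictly smaller inside the disc than at $x_0$. Hopf's boundary lemma then gives $\nabla\mathcal K(x_0)\neq0$, which is impossible at a minimum of $\mathcal K$. Hence $\Sigma=\partial K$, and $K$ is again a ball. This proves Theorem 1(c).

## 5. The far-field limit

### 5.1. Geometry of towing

Lie brackets are tractable far from the driver. To bring this information back to finite distances, we label each particle by its asymptotic position under towing, in the manner of a wave operator (Nelson 1969).

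Let $a$ be bounded. By (3.3), for $r\ge c_0$ with $c_0$ large, trajectories of $g_1$ satisfy
$$
\dot y_1\ge\tfrac12,\qquad|\dot y_\perp|\le C_2(1+|y_\perp|)/r^2.
$$
Thus $D$ consists of the states that enter the half-space $y_1>c_0$. It follows that $D$ is open and that its slice at each fixed radius is connected. While $|y_\perp|\ge c_0$, the total variation of $\log(1+|y_\perp|)$ is at most $2\pi C_2/c_0$. Taking this below $\log2$ proves the assertion about (2.3), with $c=2c_0+1$. The same inequalities show that $y_\perp$ converges along every trajectory in $D$.

Fix one such trajectory with $a=0$, and let $L(t)$ be its first coordinate. All derivatives of $g_1$ in $(y,a)$ are $O(r^{-2})$, and hence integrable along trajectories. Apply Gronwall's inequality to differences of trajectories in the half-space, and to the variational equations. This shows that
$$
F=\lim_{t\to\infty}\big(F_t-L(t)e_1\big)
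$$
exists locally uniformly on $D$, with all derivatives. The corresponding lower bounds show that $F(\cdot,a)$ is injective and that $\rho=\det\nabla F>0$. The convergence persists for $y$ with small imaginary part, so $F(\cdot,a)$ is analytic.

More precisely, $\nabla^jg_1=O(r^{-1-j})$ for $j\ge1$, and $\partial_ag_1=O(r^{-3})$. On the half-space we therefore have, uniformly in $t\geq0$,
$$
\nabla F_t-I=O(y_1^{-1}),\qquad\nabla^jF_t=O(y_1^{-2})\ \ (j\ge2),\qquad\partial_aF_t=O(y_1^{-2}). \tag{5.1}
$$
The same bounds hold for $F$, and $\rho$ is bounded above and away from zero there.

We use $z=F(y,a)$ as a coordinate. We write $\tilde D$ for the image of $D$, and $\tilde X$ for a field $X$ expressed in this coordinate. Since $\dot L\to1$, the flow $F_t$ becomes translation by $te_1$. The condition $\nabla\cdot(\rho X)=0$ becomes $\nabla\cdot\tilde X=0$.

Give the smooth fields on $D$ the topology of locally uniform convergence of all spatial derivatives. Let $\mathfrak g$ be the Lie algebra generated by the $g_i$, let $\mathfrak g'$ be the span of the brackets of order at least two, and let $\mathfrak k$ be the closure of $\mathfrak g'$. Then $\mathfrak k$ is a Lie algebra and $[\mathfrak g,\mathfrak k]\subset\mathfrak k$. We use the same symbols in the coordinate $z$.

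**Lemma 4.** *For $t\ge0$, the pull-back $F_t^*$ maps $\mathfrak k$ into itself.*

*Proof.* By continuity it suffices to take $X\in\mathfrak g'$. Let $\Lambda$ be a continuous linear functional vanishing on $\mathfrak k$. It depends only on finitely many derivatives on a compact set, so $t\mapsto\Lambda(F_t^*X)$ is analytic on $[0,\infty)$ by Lemma 1. Its derivatives at zero are $\Lambda(\operatorname{ad}_{g_1}^jX)=0$. It therefore vanishes identically, and the Hahn–Banach theorem gives the result. ∎

### 5.2. Establishing controllability

We will show in turn that $\mathfrak k$ contains solenoidal fields independent of size, solenoidal fields that depend on size, and compressible fields.

#### 5.2.1. Solenoidal fields

Let $\mathcal S_j$ be the space of solenoidal fields whose components are homogeneous polynomials in $z$ of degree $j$, and put $\mathcal S=\bigoplus_{j\ge0}\mathcal S_j$. Under the bracket with $\mathcal S_1\cong\mathfrak{sl}_3$, each $\mathcal S_j$ is irreducible (Fulton & Harris 1991, §13.2).

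**Lemma 5.** *In the coordinate $z$, we have $\mathcal S\subset\mathfrak k$.*

*Proof.* Let $\mathfrak h$ be the Lie algebra of fields $Y$, polynomial in $(z,a)$, for which there are $X_\varepsilon\in\mathfrak g'$ with
$$
X_\varepsilon(e_1/\varepsilon+z,a)\to Y(z,a)\quad\text{as }\varepsilon\downarrow0,
$$
locally uniformly with all $z$-derivatives. Taking $\varepsilon=1/L(t)$ gives $F_t^*X_\varepsilon\to F^*Y$. By Lemma 4, it suffices to prove that $\mathcal S\subset\mathfrak h$.

The leading term of $[g_i,g_j]$ at infinity is
$$
\Omega_{ij}=\partial_jGRe_i-\partial_iGRe_j,
$$
and each further bracket with $g_l$ applies $\partial_l$ to the leading term. Let $\mathcal J$ be the span of all the fields $\partial^\beta\Omega_{ij}$. Multiply each such bracket by $\varepsilon^{-2-|\beta|}$ and take linear combinations. For every $\omega\in\mathcal J$, this gives a family in $\mathfrak g'$ whose value at $e_1/\varepsilon+z$ is
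$$
\hat\omega=\omega(e_1+\varepsilon z)+\varepsilon\,\omega_1(e_1+\varepsilon z)+\varepsilon^2\omega_2(e_1+\varepsilon z,a)+O(\varepsilon^3). \tag{5.2}
$$
Here $\omega_1$ is independent of $a$, because the first two homogeneous terms of $W$ are.

We claim that $\omega\mapsto(\omega(e_1),\nabla\omega(e_1))$ maps $\mathcal J$ onto $\mathbb R^3\times\mathfrak{sl}_3$. Otherwise there are a vector $b$ and a traceless matrix $B$, not both zero, such that $(b+B\nabla)\cdot\omega$ vanishes at $e_1$ for every $\omega\in\mathcal J$. By analyticity and homogeneity, $b\cdot\Omega_{ij}$ and $(B\nabla)\cdot\Omega_{ij}$ then vanish separately off the origin. As distributions they are homogeneous of degrees $-2$ and $-3$, so each is a multiple, possibly zero, of the Dirac mass.

The Fourier transform of $G$ is $P_\eta/|\eta|^2$, where $P_\eta$ projects onto $\eta^\perp$. For $v=b$ and for $v=B\eta$, the vector
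$$
|\eta|^{-2}\,\eta\times RP_\eta v
$$
is therefore constant. It is orthogonal to every $\eta$, so it is zero. Thus $RP_\eta v$ is parallel to $\eta$, which gives $P_\eta v\cdot RP_\eta v=0$ and hence $P_\eta v=0$ for all $\eta\neq0$. This forces $b=0$ and $B=0$, proving the claim.

Choose families $\hat e_i$ of the form (5.2) with limits $e_i$. These show that $\mathcal S_0\subset\mathfrak h$. If $\omega(e_1)=0$, then $\varepsilon^{-1}\hat\omega$ tends to $\nabla\omega(e_1)z+\omega_1(e_1)$, so $\mathcal S_1\subset\mathfrak h$.

The space $\mathcal J$ contains non-zero fields of infinitely many degrees, so it is infinite-dimensional. Some non-zero element thus vanishes to order at least two at $e_1$. Differentiating it, we obtain $\omega\in\mathcal J$ that vanishes to order exactly two. Then
$$
\varepsilon^{-2}\Big(\hat\omega-\varepsilon\sum_i\big(\omega_1(e_1)\cdot e_i\big)\hat e_i\Big)
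$$
tends to a non-zero element of $\mathcal S_2$, independent of $a$, plus a field affine in $z$. Affine fields decompose into $\mathfrak{sl}_3$-modules of dimensions $1$, $3$ and $8$, whereas $\mathcal S_2$ is irreducible of dimension $15$. Since $\mathfrak h$ is an $\mathfrak{sl}_3$-module, it contains $\mathcal S_2$.

Finally, $[z_1^2e_2,\,z_1^{j-1}z_2e_3]=z_1^{j+1}e_3$. Irreducibility and induction give $\mathcal S_j\subset\mathfrak h$ for all $j$. ∎

#### 5.2.2. Dependence on size

For a spherical driver, the leading Faxén term can be removed by a change of variables. We must therefore identify an effect of size that survives such changes.

Write $\sigma=y/(4\pi r^3)$. The pressure of $u_{e_i}$ is $\lambda_i\sigma_i+p_i+O(r^{-4})$, where $p_i$ is an even harmonic function of degree $-3$. When $R$ is isotropic, we fix the sign of $e_1$ by requiring
$$
\sum_i\partial_ip_i(e_1)\ge0. \tag{5.3}
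$$
This is possible because $\sum_i\partial_ip_i$ is an odd function that does not depend on the choice of axes.

**Lemma 6.** *In the coordinate $z$, every smooth solenoidal field with compact support in $\tilde D$ belongs to $\mathfrak k$.*

*Proof.* For bounded $a$ and large $r$, replace $y$ by $y+a^2\lambda_1\sigma(y)/6$. This map tends to the identity at infinity, so it does not alter the label $z$ of any particle. We use the new variable for the rest of the proof, and (5.1) remains valid in it. By (3.3) and the Stokes equations, the transformed fields satisfy
$$
g_i(y,a)-g_i(y,0)=\frac{a^2}6\Big\{(\lambda_1-\lambda_i)\partial_i\sigma-\nabla p_i-\lambda_1\lambda_i[Ge_i,\sigma]\Big\}+O(r^{-5}),
$$
where
$$
[Ge_i,\sigma]=\frac1{16\pi^2}\Big(\frac{e_i}{r^4}-\frac{2y_iy}{r^6}\Big).
$$
Write this difference as $a^2b_i+O(r^{-\gamma-1})$, with $b_i$ homogeneous of degree $-\gamma$. Here $\gamma=3$ if $R$ is anisotropic and $\gamma=4$ otherwise.

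Put $v_i=\partial_1b_i-\partial_ib_1$. In the anisotropic case,
$$
v_i(e_1)=\frac{\lambda_i-\lambda_1}{8\pi}\,e_i.
$$
In the isotropic case, $b_1$ is solenoidal, so homogeneity and (5.3) give
$$
\sum_ie_i\cdot v_i(e_1)=-4\sum_ie_i\cdot b_i(e_1)=\frac23\Big(\frac{\lambda_1^2}{16\pi^2}+\sum_i\partial_ip_i(e_1)\Big)>0.
$$
In either case we may fix $i$ with $v_i(e_1)\ne0$. The bracket $X=[g_1,g_i]$ then satisfies $X=O(r^{-2})$ and $\partial_aX=2av_i+O(r^{-\gamma-2})$, and these expansions may be differentiated.

The coordinate $z$ also depends on $a$. Variation of constants gives $\partial_aF=(\nabla F)\xi$, where
$$
\xi=\int_0^\infty F_t^*(\partial_ag_1)\,\mathrm dt.
$$
Since $\partial_ag_1=O(r^{-\gamma})$, the bounds (5.1) give $\xi=O(y_1^{1-\gamma})$ and $\nabla^j\xi=O(y_1^{-\gamma})$ for $j\ge1$. Consequently,
$$
\partial_a\tilde X=F_*\big(\partial_aX+[X,\xi]\big)=F_*\big(2av_i+O(y_1^{-\gamma-2})\big), \tag{5.4}
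$$
and the error bound also holds for its spatial derivatives.

Let $O$ be any closed ball, and let $a_{\max}$ be arbitrary. By (5.1), applied near the reference trajectory, $\tilde D$ contains a neighbourhood of $(O+te_1)\times[0,a_{\max}]$ for large $t$. The corresponding positions are $y=L(t)e_1+O(1)$. Integrating (5.4) in $a$, we obtain
$$
L(t)^{\gamma+1}\big\{\tilde X(z+te_1,a)-\tilde X(z+te_1,0)\big\}\to a^2v_i(e_1)
$$
on $O\times[0,a_{\max}]$, with all $z$-derivatives. The first field in braces belongs to $\mathfrak k$ by Lemma 4. The second is independent of $a$, and is solenoidal because tracer motion preserves volume. It is therefore a limit on $O$ of elements of $\mathcal S$. As $O$ and $a_{\max}$ are arbitrary, Lemma 5 gives $a^2v_i(e_1)\in\mathfrak k$.

Bracketing with $\mathcal S_1$ gives $a^2\mathcal S_0\subset\mathfrak k$. Since $[\mathcal S_0,\mathcal S_{j+1}]$ spans $\mathcal S_j$, induction gives $a^{2l}\mathcal S\subset\mathfrak k$ for every $l\ge0$.

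Now extend the given compactly supported field by zero, and write it as the curl of a smooth potential on $\mathbb R^3\times[0,\infty)$. By the Weierstrass theorem, this potential and its $z$-derivatives can be approximated locally uniformly by polynomials in $z$ and $a^2$. The curls of these polynomials belong to $\mathfrak k$, and hence so does the field. ∎

#### 5.2.3. Compressible fields

**Lemma 7.** *Every smooth field with compact support in $\tilde D\cap\{a\notin\mathcal E\}$ belongs to $\mathfrak k$.*

*Proof.* Let $\mathcal V$ be the space of functions $\nabla\cdot\tilde X$ with $X\in\mathfrak g+\mathfrak k$. For solenoidal $Y$,
$$
\nabla\cdot[Y,\tilde X]=Y\cdot\nabla(\nabla\cdot\tilde X).
$$
Thus $\mathcal V$ is stable under differentiation along elements of $\mathcal S$.

Let $\phi=\nabla\cdot\tilde X\in\mathcal V$, and let $B$ be any smooth field with compact support in $\tilde D$. The fields $[\nabla\times B,\tilde X]$ and $B\times\nabla\phi$ have compact support and the same divergence. By Lemma 6, both the first field and their difference belong to $\mathfrak k$. Hence
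$$
B\times\nabla\phi\in\mathfrak k. \tag{5.5}
$$

Fix $(z_0,a)\in\tilde D$ with $a\notin\mathcal E$. The three functions $\nabla\cdot\tilde g_i$ are analytic on the connected slice of $\tilde D$ at this radius. In the original variables they equal $\rho^{-1}\nabla\cdot(\rho g_i)$, so they tend to zero as $y_1\to\infty$, by (5.1). If all three were constant, they would vanish, giving $\theta=\nabla\log\rho$ on a half-space. Analyticity would then give $\nabla\times\theta=0$ for all large $r$, contrary to $a\notin\mathcal E$.

One of these functions therefore has a non-zero derivative of positive order at $z_0$. Differentiating it, we find $\phi\in\mathcal V$ with $\nabla\phi(z_0,a)\ne0$. For a traceless matrix $M$, the function $\phi'=M(z-z_0)\cdot\nabla\phi$ also belongs to $\mathcal V$, and its gradient at this point is $M^T\nabla\phi$. Choose $M$ so that the two gradients are independent.

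Every smooth field supported sufficiently near $(z_0,a)$ then has the form $B\times\nabla\phi+B'\times\nabla\phi'$, and belongs to $\mathfrak k$ by (5.5). A partition of unity completes the proof. ∎

## 6. Constructing control schemes

Under either hypothesis of Theorem 2, Lemmas 6 and 7 show that $Z(t,\cdot)\in\mathfrak k$ for each $t$. We now realise its flow by the commutator loops used in nonholonomic motion planning (Lafferriere & Sussmann 1993).

Given $\Gamma$ and $N$, choose a compact neighbourhood $\Gamma'\subset D$ of the trajectories of $Z$ that start in $\Gamma$. Approximate $Z$ on $\Gamma'$, with $N+1$ spatial derivatives, by a field that is piecewise constant in time and takes values in $\mathfrak g'$. By Gronwall's inequality, the two flows are close with $N$ derivatives. It therefore suffices to reproduce the flow of a single $X\in\mathfrak g'$ for a time $\tau$.

For a bracket $Y$ of order $j\ge2$, the nested commutator of the corresponding flows, with steps of size $h^{1/j}$, is a closed polygonal path of the driver. Its return map is $\mathrm{id}+hY+O(h^{1+1/j})$ on $\Gamma'$, with any fixed number of derivatives. A scalar coefficient can be absorbed into one of the fields in the bracket. By concatenation, $X$ is represented by a closed polygon whose length tends to zero with $h$ and whose return map is
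$$
\mathrm{id}+hX+o(h).
$$
Traverse this polygon $l$ times, taking $h=\tau/l$ and allowing a time $h$ for each circuit. The resulting maps form a consistent one-step scheme for $X$ and its variational equations. They therefore converge to the flow of $X$, with $N$ derivatives, as $l\to\infty$. An incomplete circuit gives a map tending to the identity, so the convergence is uniform in time. The diameter of the path also tends to zero. Thus $Z$ can be tracked.

If $K$ is a ball, every $\Phi_t$ preserves $\rho\,\mathrm dy$, by §3.2.1. So does any $C^1$ limit $\Psi_t$, which gives $\nabla\cdot(\rho Z)=0$. This completes the proof of Theorem 2. A map that preserves a positive density has no attracting fixed point, which also proves part (c) of the Corollary.

For sorting, apply Theorem 2(a) to
$$
Z=\frac{\ell(a)}{\rho}\,\nabla\times\Big(\tfrac12\chi\,e_1\times y\Big).
$$
Here $\ell\ge0$ is smooth and supported in a small neighbourhood of the radii $a_j$. The cut-off $\chi$ has compact support in $y_1>c$ and equals one on a sufficiently long cylinder containing $C$ and parallel to $e_1$. A particle of radius $a_j$ then moves along $e_1$ by a distance between $\ell(a_j)/\sup\rho$ and $\ell(a_j)/\inf\rho$, with the bounds taken over the half-space. Choosing the values $\ell(a_j)$ to increase rapidly enough proves part (a).

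For trapping, approximate $y_*$ by a smooth function, and take $Z=-\alpha(y-y_*(a))$ near $C\times A$, cut off away from $\mathcal E$. On $C\times A$ its time-one map is
$$
y\mapsto y_*(a)+e^{-\alpha}\big(y-y_*(a)\big).
$$
Any map sufficiently close to this one in $C^1$ is a contraction of $C$ into itself, with fixed point near $y_*(a)$, uniformly for $a\in A$. Theorem 2(b) supplies such a map, which proves part (b).

## 7. Discussion

We have found that three velocity controls suffice to guide a particle without knowledge of its position or size. Lie brackets generate all compactly supported flows that preserve one density, and generate compressible flows as well unless the basic fields conserve that density. This distinction is invisible to a rank condition at a single state. It is also absent from the Stokeslet and Faxén approximations, since compression first enters through the $a^3$ term of (3.3).

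Trapping is consistent with kinematic reversibility. Running a trapping loop backwards inverts its return map, and turns the attracting point into a repelling one. For a spherical driver the obstruction is rotational symmetry, which reduces the three equations for an invariant density to one.

The results have several limits. They concern compact subsets of $D$, and say nothing about particles that remain with the driver under towing. They give no bound on path length or dissipation, and the weakness of the compressive term suggests that the loops of §6 will be long. We have not decided whether a non-spherical body with isotropic drag can have any positive conservative radius. For such a body that is neither convex nor connected and analytic, §4 proves that $\mathcal E$ is finite only when the mean curvature has non-zero gradient at some regular point.

Finally, interactions between passive particles, or with a nearby wall, remove the symmetry that leads to (3.6). It would be interesting to know whether either allows a spherical driver to trap.

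## Appendix A. Lift near a plane wall

We prove Lemma 3. Take $t_1,t_2,t_3$ as axes, with the wall at $x_3=0$, and write $x=(x_1,x_2)$. For $|x|<\delta$, with $\delta$ small and fixed, the gap has thickness
$$
h=h_0+T(x)+O(|x|^4),\qquad h_0=d+\tfrac12(\kappa_1x_1^2+\kappa_2x_2^2),
$$
where $T$ is a homogeneous cubic with third derivatives $T_{ijk}$. At the point of closest approach, $\partial_{t_1}(\kappa_1+\kappa_2)=T_{111}+T_{122}$. Put
$$
\kappa=\kappa_1+\kappa_2,\qquad\beta=\frac{\kappa_1}{3\kappa_1+2\kappa_2},\qquad\mathcal L=\log(1/d).
$$
Let $u^1$ and $u^3$ be the exact flows for translation with velocities $t_1$ and $t_3$, so that $t_3\cdot R^wt_1=\langle u^1,u^3\rangle$.

**Trial fields.** Define the horizontal fluxes
$$
q^3=-\frac{\nabla h_0}\kappa,\qquad q^1=q^1_0+\tfrac12(h-h_0)t_1,\qquad q_0^1=-\frac\beta2\big(h_0t_1-2x_1\nabla h_0\big).
$$
They satisfy $\nabla\cdot q^3=-1$ and $\nabla\cdot q^1=\tfrac12\partial_1h$. With $\zeta=x_3/h$, set
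$$
\psi^3=(3\zeta^2-2\zeta^3)q^3,\qquad\psi^1=\tfrac12h\zeta^2t_1+(3\zeta^2-2\zeta^3)q^1,\qquad v^i=\big(\partial_3\psi^i,\,-\nabla_x\cdot\psi^i\big).
$$
Each $v^i$ is solenoidal, vanishes on the wall and equals $t_i$ on the body. Outside the gap, the fluid domain is uniformly Lipschitz as $d\to0$ and the boundary data are uniformly Lipschitz. Hence $v^i$ has a solenoidal extension with the correct boundary values and with energy $O(1)$ outside the gap.

In the gap, $\psi^3=O(h^{1/2})$ and $\psi^1=O(h)$. Each horizontal derivative costs a factor $h^{-1/2}$, and each vertical derivative a factor $h^{-1}$. Let $v_\parallel$ denote the horizontal part of $v$. Apart from $\partial_3v_\parallel^i$, the entries of $\nabla v^3$ are thus $O(h^{-1})$ and those of $\nabla v^1$ are $O(h^{-1/2})$. Their squared $L^2$ norms are $O(\mathcal L)$ and $O(1)$ respectively, and the integral of their product is $O(1)$.

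**Error estimate.** Let $w\in\mathcal H$ vanish on the body and in $x_3\le0$. Integration by parts across the gap gives
$$
\int_{\rm gap}\partial_3v^i_\parallel\cdot\partial_3w_\parallel=\int_{\rm gap}\frac{12q^i}{h^3}\cdot w_\parallel.
$$
The fluxes were chosen so that
$$
\frac{12q^3}{h^3}=\nabla\frac6{\kappa h_0^2}+O(h^{-2}),\qquad\frac{12q^1}{h^3}=-\nabla\frac{6\beta x_1}{h_0^2}+O(h^{-3/2}).
$$
Since $w$ is solenoidal, the gradients contribute only boundary terms at $|x|=\delta$, which are $O(\|w\|)$. For the remainders we use the Poincaré inequality $\|w/h\|_{L^2({\rm gap})}\le\|w\|$. They contribute $O(\mathcal L^{1/2}\|w\|)$ and $O(\|w\|)$ respectively.

The exact flows are orthogonal to every such $w$. Taking $w=v^i-u^i$ therefore gives
$$
\|v^3-u^3\|=O(\mathcal L^{1/2}),\qquad\|v^1-u^1\|=O(1).
$$
Using the same orthogonality, and integrating across the gap, we obtain
$$
\langle u^1,u^3\rangle=\langle v^1,v^3\rangle-\langle v^1-u^1,v^3-u^3\rangle=12\int_{|x|<\delta}\frac{q^1\cdot q^3}{h^3}\,\mathrm dx+O(\mathcal L^{1/2}). \tag{A1}
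$$

**The logarithmic term.** Expand $h^{-3}=h_0^{-3}\big(1-3T/h_0+O(|x|^2)\big)$. The leading term $q_0^1\cdot q^3/h_0^3$ is odd in $x$ and integrates to zero. Up to $O(1)$, the integral term in (A1) is therefore
$$
\frac6\kappa\int_{|x|<\delta}x_1T\Big[\frac{6\beta|\nabla h_0|^2}{h_0^4}-\frac{(3\beta+1)\kappa_1}{h_0^3}\Big]\mathrm dx. \tag{A2}
$$
Substitute $x=s(\kappa_1^{-1/2}\cos\varphi,\ \kappa_2^{-1/2}\sin\varphi)$. The radial integrals are
$$
\int s^5h_0^{-3}\,\mathrm ds=4\mathcal L+O(1),\qquad\int s^7h_0^{-4}\,\mathrm ds=8\mathcal L+O(1).
$$
By parity, only the part $T_{111}x_1^3/6+T_{122}x_1x_2^2/2$ of $T$ contributes. The angular means of $\cos^4\varphi$ and $\cos^2\varphi\sin^2\varphi$ are $3/8$ and $1/8$. Those of $\cos^6\varphi$, $\cos^4\varphi\sin^2\varphi$ and $\cos^2\varphi\sin^4\varphi$ are $5/16$, $1/16$ and $1/16$.

Since $(3\beta+1)\kappa_1=\beta(6\kappa_1+2\kappa_2)$, the expression (A2) equals
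$$
\frac{12\pi\beta\mathcal L}{\kappa\sqrt{\kappa_1\kappa_2}}\Big\{\frac{T_{111}}{6\kappa_1^2}\big[3(5\kappa_1+\kappa_2)-(9\kappa_1+3\kappa_2)\big]+\frac{T_{122}}{2\kappa_1\kappa_2}\big[3\kappa-(3\kappa_1+\kappa_2)\big]\Big\}+O(1).
$$
The quantity in braces is $(T_{111}+T_{122})/\kappa_1$, which gives (4.2). ∎
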